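# Distributed Subset Selection with Polylogarithmically Many Random Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing $k$ out of $n$ items to maximize a monotone function is commonly done at scale in two rounds: the items are partitioned among $m$ machines, and $s$ items from each machine are merged. For submodular objectives, a uniformly random partition allows a constant approximation ratio, whereas a worst-case partition allows only about $1/\sqrt k$. In this paper, we ask how much randomness separates the two cases. We construct an explicit balanced partition from $O(\log^6 n)$ random bits, together with an otherwise deterministic polynomial-time algorithm with $s=O(k\log^4 n)$. For any fixed $\epsilon>0$, its expected ratio is at least $1/2-\epsilon$ on every monotone submodular function. We also prove lower bounds in the value oracle model, for $m\ge s^2k^6$ and $n\ge msk$. There, a constant ratio with balanced partitions requires $\Omega(\log m)$ bits, and generic hashing requires far more. Namely, $t$-wise independence guarantees a constant ratio only if $t=\Omega(k)$, and a typical table of $2^b$ partitions does so only if $b=\Omega(k\log m)$.

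## 1 Introduction

Maximum coverage, influence maximization and sparse regression all ask for at most $k$ of $n$ items that maximize a monotone function $f$. When $f$ is submodular, the greedy algorithm attains the ratio $1-1/e$ [Nemhauser *et al.*, 1978]. When the items do not fit on one machine, the usual remedy is to partition them among $m$ machines, select a few on each, and merge the results [Mirzasoleiman *et al.*, 2013].

The quality of this remedy depends on the partition. Qian *et al.* [2018] analyze their distributed Pareto optimization algorithm DPOSS under an arbitrary partition, and their guarantee for submodular $f$ is $(1-1/e)/\min\{m,k\}$. A polynomial loss is unavoidable there, since with many machines no small summaries can guarantee more than $O(\log k/\sqrt k)$ [Indyk *et al.*, 2014]. Their experiments, however, place the items at random and show almost no loss. Under a random partition, the distributed greedy algorithm has a constant ratio [Barbosa *et al.*, 2015; Mirrokni and Zadimoghaddam, 2015]. The latter paper reaches $0.545$ by replicating items, and Liu and Vondrák [2019] reach $1/2-\epsilon$ by sharing a random sample among all machines.

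These analyses make an independent random choice for every item, while a real system derives its partition from a short seed. Standard derandomization tools help only so far. For example, the seed of a generator for bounded memory [Nisan, 1992] is longer than the memory of the algorithm, which here holds $k$ items. A counting argument [Newman, 1991] gives short seeds, but it is not explicit and covers only objectives with short descriptions. We know of no earlier partition that gives a constant ratio for all submodular functions from $o(k)$ random bits.

In this paper, we propose Short-Seed Distributed Selection (SSDS), and prove the following.

- **Polylogarithmically many bits suffice** (Theorem 1). For fixed $\epsilon$, SSDS uses $O(\log^6 n)$ random bits in total, stores each item once, and sends $O(k\log^4 n)$ items per machine. Its expected ratio is at least $1/2-\epsilon$ for monotone submodular $f$. For monotone $f$ whose $\alpha$-submodularity ratio is at least a known constant $\alpha$, it is at least $\alpha^2/(1+\alpha^2)-\epsilon$.
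- **Generic hashing does not suffice** (Theorem 2). There is a $t$-wise independent partition under which every two-round algorithm has ratio $O(1/\sqrt k+t/k)$. A table of $2^b$ random partitions, which models an ideal hash function with a $b$-bit seed, likewise allows only $O(1/\sqrt k+b/(k\log m))$ with high probability.
- **Logarithmically many bits are necessary** (Theorem 3). With balanced partitions and at most $\frac14\log m-2$ bits, the ratio is at most $6/\sqrt k$.

The lower bounds are in the value oracle model, with messages of $s$ items, $m\ge s^2k^6$ and $n\ge msk$. All three results apply when, for example, $m=\sqrt n$ and $k=n^{1/20}$. The necessary seed length is then $\log^{\Theta(1)}n$, although a randomly chosen generator needs $n^{\Omega(1)}$ bits. Our method also gives a deterministic parallel $(1-1/e-\epsilon)$-approximation for monotone submodular $f$, with polylogarithmically many rounds of quasi-polynomially many evaluations (Corollary 1).

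The construction builds on the generator of Nisan and Wigderson [1994]. In their analysis, the outputs preceding a given output lie in a small table that is independent of it. We use this table itself as the sample. By diminishing returns, an item that gains little over the preceding outputs also gains little over the table. No hardness assumption is needed.

Sections 2 and 3 introduce the problem and the designs that we use. Section 4 presents and analyzes SSDS, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Subset Selection

Let $V=[n]=\{1,\ldots,n\}$. All functions $f:2^V\to\mathbb R$ are monotone, with $f(\emptyset)=0$. We write $v$ for $\{v\}$ and $f(S\mid G)=f(G\cup S)-f(G)$ for the gain of $S$ over $G$. The base of $\log$ is 2.

**Definition 1** ($\alpha$-Submodularity Ratio; see [Qian *et al.*, 2018]). *The ratio $\alpha_f$ is the largest $\alpha\in[0,1]$ such that, for all $S\subseteq T\subseteq V$ and $v\in V$,*
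$$\alpha f(v\mid T)\le f(v\mid S).\tag{1}$$

Thus $f$ is submodular exactly when $\alpha_f=1$.

**Definition 2** (Subset Selection). *Given $f$ and a budget $k\le n$, maximize $f(S)$ subject to $|S|\le k$. The optimal value is denoted by $OPT$.*

**Definition 3** (Two-Round Algorithm). *A partition $h:V\to[m]$ is drawn without knowledge of $f$, and is revealed to all machines together with its seed. Machine $j$ may evaluate $f$ on subsets of $h^{-1}(j)$. It sends at most $s$ of its items, with any annotations, to a coordinator, which outputs at most $k$ of the items received.*

The *seed length* is at most $b$ if $h$ is determined by a seed that is uniform over at most $2^b$ values. The algorithm is *balanced* if no machine ever gets more than $2n/m$ items. Its *ratio* on $f$ is the expected value of its output divided by $OPT$.

## 3 Weak Designs

Weak designs were introduced by Raz *et al.* [2002] to improve the extractor of Trevisan [2001].

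**Definition 4** (Weak Design). *A sequence $\mathcal T=(T_1,\ldots,T_K)$ of $d$-element subsets of $[\ell]$ is a weak $\rho$-design if $\sum_{j<i}2^{|T_i\cap T_j|}\le\rho(i-1)$ for all $i$.*

**Lemma 1** [Raz *et al.*, 2002]. *For all $K$, $d$ and $\rho>1$, a weak $\rho$-design with $\ell=d\lceil d/\ln\rho\rceil$ can be constructed deterministically in time $\mathrm{poly}(K,\ell)$.*

*Proof.* Cut $[\ell]$ into $d$ blocks of size $q=\lceil d/\ln\rho\rceil$, and let each set take one element from each block. Given the earlier sets, a uniform choice of $T_i$ has $\mathbb E[2^{|T_i\cap T_j|}]=(1+1/q)^d\le\rho$ for every $j<i$. Fix its elements by conditional expectations. □

For $z\in\{0,1\}^\ell$, let $z[T_j]\in\{0,1\}^d$ be its restriction to $T_j$. Define the *table*
$$\Lambda_{\mathcal T}(i,z)=\{z'[T_j] : j<i,\ z'\text{ agrees with }z\text{ outside }T_i\}.$$
It has three immediate properties.

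- **(T1)** It contains $z[T_1],\ldots,z[T_{i-1}]$.
- **(T2)** It has at most $\rho(i-1)$ members.
- **(T3)** It does not depend on $z[T_i]$.

## 4 The SSDS Algorithm

Assume that $m\le n$ are powers of two. This can be arranged by adding items of zero gain and idling some machines, at the cost of a constant factor in the loads. Given $\alpha,\epsilon\in(0,1]$, let $K$ be the least power of two with $K\ge2k$, and set
$$\delta=\frac{\alpha\epsilon}{6},\quad \theta=\frac{\delta}{4\log K},\quad R=\Big\lceil\frac{8\ln n}{\theta}\Big\rceil,\quad C=\Big\lceil\frac1\delta\Big\rceil,\quad M=Cm.$$
Let $B$ be the least power of two with $B\ge 2RMK/\delta$. For $n\ge2$, this implies $B\ge16MK/\theta$. Finally, let $s_0=\lceil17CB/(\theta\delta m)\rceil$.

If $B>n$, SSDS divides the items equally, sends all of them, and runs the greedy algorithm at the coordinator. The description below is for $B\le n$.

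**Splits.** To *split* $V$ into $q$ buckets, identify $V$ with the field of $n$ elements, apply a uniformly random invertible affine map, and cut the image into $q$ fixed equal ranges. Any two distinct items are mapped to a uniform pair of distinct elements. Hence they share a bucket with probability at most $1/q$. Also, the number of items of a fixed set $X$ in a fixed bucket has mean $|X|/q$ and variance at most $|X|/q$.

**Addresses and keys.** An *address* is a string of $d=\log B+\log n$ bits, read as a bucket $a\in[B]$ and an integer $0\le u<n$. Fix a weak $(1+\delta)$-design $\mathcal T$ with $K$ sets of size $d$ in $[\ell]$. A *key* $\sigma$ is a bit string with three fields:

1. $\lceil\log\log K\rceil$ bits, reduced modulo $\log K$ to give a scale $p\in[\log K]$;
2. $\log K$ bits, reduced modulo $2^p$ to give a position $i\in[2^p]$;
3. a string $z\in\{0,1\}^\ell$.

Under a uniform key, every scale has probability at least $1/(2\log K)$. We write $\Lambda(\sigma)=\Lambda_{\mathcal T}(i,z)$, which is a set of at most $2K$ addresses. We also fix a weak $2$-design $\mathcal T'$ with $M$ sets, each of size equal to the length of a key.

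Algorithm 1 generates the partition. Each machine hosts $C$ *samplers*, which collect items over $R$ stages. The second design keeps the samplers disjoint: by (T1), every bucket named by an earlier sampler is closed to $\nu$ in that stage. By (T3), the buckets closed to $\nu$ do not depend on its own key.

---

**Algorithm 1** Short-Seed Partition

**Input:** the items $V$, a budget $k$ and the number $m$ of machines
**Parameter:** $\alpha,\epsilon$
**Output:** a partition of $V$
**Process:**

1. Create samplers $1,\ldots,M$, and mark all items *free*.
2. For each of $R$ stages, with fresh randomness:
   - Split $V$ into $B$ buckets, and draw a uniform string $\zeta$ for $\mathcal T'$.
   - Give sampler $\nu$ the key $\sigma_\nu=\zeta[T'_\nu]$.
   - Declare a bucket *closed* to $\nu$ if it occurs in $\Lambda(\sigma)$ for some $\sigma\in\Lambda_{\mathcal T'}(\nu,\zeta)$.
   - Let $\nu$ take the free items of every bucket that occurs in $\Lambda(\sigma_\nu)$ and is not closed to it. These items stop being free.
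3. Arrange the samplers in $C$ rows and $m$ columns. Rotate each row by an independent uniform offset. Place the samplers of column $j$, with their items, on machine $j$.
4. Split $V$ afresh into $m$ buckets, and place the free items of bucket $j$ on machine $j$.

---

The selection follows the sample-and-prune approach [Kumar *et al.*, 2015; Liu and Vondrák, 2019]: build a partial solution from a sample, and forward the items that still have a large gain. For a threshold $\tau>0$, let $\lambda=(1-4\delta)\alpha\tau$.

- A set $G$ is *efficient* if $|G|\le k$ and $f(G)\ge\lambda|G|$.
- A set $G$ *settles* an item $v$ if $f(v\mid G)<\tau$ or $f(G)\ge\lambda k$.

Each sampler replays the $R$ stages and grows an efficient set $G$. At any point, an item of $V$ is *live* for the sampler if it is still free at that point of Algorithm 1 and is settled by none of the sampler's sets so far.

At the start of a stage, define a map $y$ from addresses to $V\cup\{\bot\}$. Suppose that bucket $a$ has $c_a$ live items, numbered from $0$ in increasing order. If $c_a=0$ or $a$ is closed to the sampler, then $y(a,u)=\bot$. Otherwise, $y(a,u)$ is the live item numbered $u\bmod c_a$. Sampler $\nu$ can evaluate $y$ on $\Lambda(\sigma_\nu)$, because it holds all the items involved.

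---

**Algorithm 2** SSDS Algorithm

**Input:** the items $V$, a function $f$, a budget $k$ and the number $m$ of machines
**Parameter:** $\alpha,\epsilon$
**Output:** a subset of at most $k$ items
**Process:**

1. Partition $V$ by Algorithm 1.
2. On each machine, let $\Delta$ be the largest $f(v)$ among its items. For every integer power $\tau$ of $1+\delta$ in $[\alpha\Delta/(4k),\Delta]$:
   - Run each local sampler $\nu$ from $G=\emptyset$. In each stage, let $S=y(\Lambda(\sigma_\nu))\setminus\{\bot\}$, and replace $G$ by $G\cup S$ if the latter is efficient.
   - Send the $C$ final sets.
   - Send the local items that remain live for at least one local sampler, unless there are more than $s_0$ of them.
3. At the coordinator, extend $\emptyset$ and each final set greedily with received items, until it has $k$ items or none are left. Return the best result.

---

The analysis has two ingredients. Lemma 2 shows that, with noticeable probability, a table is worth adding and settles an independent random item. Lemma 3 deduces that few items remain live. Accepting a prefix in which most items have a large gain is familiar from adaptive sequencing [Balkanski *et al.*, 2019], where the sequence is truly random.

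**Lemma 2.** *Suppose that $\alpha_f\ge\alpha$. Let $G$ be efficient, and let $y:\{0,1\}^d\to V\cup\{\bot\}$ be any map. Draw a key $\sigma$ and an address $w$ uniformly and independently, and let $S=y(\Lambda(\sigma))\setminus\{\bot\}$. With probability at least $\theta$, the set $G\cup S$ is efficient, and $y(w)$ is either $\bot$ or settled by $G\cup S$.*

*Proof.* By (T3), the address $z[T_i]$ is uniform and independent of $S$. It therefore suffices to prove the claim for $w=z[T_i]$. We prove it for every fixed $z$, using only the randomness of $i$.

Let $x_j=y(z[T_j])$ and $G_j=G\cup(\{x_1,\ldots,x_{j-1}\}\setminus\{\bot\})$. Call position $j$ *useful* if
$$x_j\ne\bot,\qquad f(G_j)<\lambda k,\qquad f(x_j\mid G_j)\ge\alpha\tau,$$
and *wasted* otherwise. If $g\ge1$ positions before $i\le K+1$ are useful, then
$$f(G_i)\ge f(G)+\alpha\tau g\quad\text{and}\quad f(G)+\alpha\tau(g-1)<\lambda k.\tag{2}$$
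The second inequality comes from the last of these positions. It shows that at most $k$ positions are useful in all. Hence there is a least $J\le2k\le K$ such that more than $\delta J$ of the first $J$ positions are wasted.

Some scale $p$ satisfies $J\le2^p\le2J$. Thus $i$ is a wasted position in $[J]$ with probability at least
$$\frac1{2\log K}\cdot\frac{\delta J}{2J}=\theta.$$
We show that both conclusions hold for any such $i$.

By (T1), we have $G_i\subseteq G\cup S$. Since $i$ is wasted, monotonicity and Eq. (1) give $x_i=\bot$, or $f(G\cup S)\ge\lambda k$, or $f(x_i\mid G\cup S)<\tau$. This is the second conclusion.

For efficiency, we may assume $S\neq\emptyset$. Let $g$ count the useful positions before $i$. The minimality of $J$ gives $g\ge(1-\delta)(i-1)$, and (T2) gives $|S|\le(1+\delta)(i-1)$. Thus $g\ge(1-2\delta)|S|$, and in particular $g\ge1$. By Eq. (2),
$$f(G\cup S)\ge f(G)+\alpha\tau g\ge\lambda(|G|+|S|).$$
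Moreover, $g-1\ge(1-4\delta)(|S|-1)$. This is clear for $|S|=1$, and otherwise follows from $2\delta|S|\le4\delta(|S|-1)$. By Eq. (2) again,
$$\lambda(|G|+|S|-1)\le f(G)+\alpha\tau(g-1)<\lambda k.$$
So $|G|+|S|\le k$, and $G\cup S$ is efficient. □

**Lemma 3.** *Suppose that $\alpha_f\ge\alpha$. For any fixed threshold and sampler, the expected number of live items after $R$ stages is at most $17B/\theta$.*

*Proof.* Let $X_r$ be the set of live items after $r$ stages. Condition on the first $r-1$ stages, write $X=X_{r-1}$, and suppose that $|X|\ge16B/\theta$.

Call a bucket of stage $r$ *bad* if it is closed to the sampler or has $c_a<|X|/(2B)$. By (T2), at most $2M\cdot2K$ buckets are closed. By Chebyshev's inequality, an independent uniform address $w$ names a bad bucket with probability at most
$$\frac{4MK}{B}+\frac{4B}{|X|}\le\frac\theta2.$$

The map $y$ is determined by the split and the closed buckets. By (T3) for $\mathcal T'$, the sampler's key is uniform and independent of $y$, so Lemma 2 applies. Hence, with probability at least $\theta/2$, the address $w$ names a bucket that is not bad, and $y(w)$ is a live item that becomes settled in this stage.

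Now fix everything except $w$. A live item in a bucket $a$ that is not bad equals $y(w)$ with probability at most
$$\frac1B\cdot\frac{\lceil n/c_a\rceil}{n}\le\frac2{Bc_a}\le\frac4{|X|}.$$
So the stage settles at least $\theta|X|/8$ live items in expectation.

Let $N_r=|X_r|$ if $|X_r|\ge16B/\theta$, and $N_r=0$ otherwise. Since the live set only shrinks, we have shown $\mathbb E[N_r]\le(1-\theta/8)\,\mathbb E[N_{r-1}]$. Thus $\mathbb E[N_R]\le ne^{-\theta R/8}\le1$, and $\mathbb E|X_R|\le16B/\theta+1\le 17B/\theta$. □

In the next proof, testing an item against $C$ samplers plays the role that replication plays in [Mirrokni and Zadimoghaddam, 2015].

**Theorem 1.** *Fix $\alpha,\epsilon\in(0,1]$, and let $m\le n$ be powers of two. SSDS is a balanced two-round algorithm with seed length $O(\log^6n)$ and message size $O(k\log^4n)$. Given the seed, it is deterministic and runs in polynomial time. For every monotone $f$ with $\alpha_f\ge\alpha$, its ratio is at least*
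$$\frac{\alpha^2}{1+\alpha^2}-\epsilon.$$
*The hidden constants are polynomial in $1/\alpha$ and $1/\epsilon$.*

*Proof.* We treat $B\le n$ first, and return to $B>n$ at the end.

*Resources.* A machine gets at most $n/m$ free items, and its samplers take at most $CR\cdot2K\cdot n/B\le\delta n/m$ items. Since $d\le2\log n$, Lemma 1 gives keys of $O(\log^2n)$ bits and strings $\zeta$ of $O(\log^4n)$ bits. There are $R=O(\log^2n)$ stages, and each split or offset takes $O(\log n)$ bits. This gives the seed length.

A machine uses $O(\log n)$ thresholds, and sends at most $Ck+s_0=O(k\log^3n)$ items for each. Every table can be listed in polynomial time, by enumerating the bits in $T_i\cap T_j$ separately for each $j$.

*The relevant threshold.* Assume $OPT>0$, and let
$$\tau^*=\frac{\alpha}{1+\alpha^2}\cdot\frac{OPT}{k}.$$
Fix the power $\tau$ of $1+\delta$ in $(\tau^*/(1+\delta),\tau^*]$. On every machine, $\tau\ge\alpha\Delta/(4k)$, because $\Delta\le OPT$. If $\tau>\Delta$, then $\emptyset$ settles all items of the machine, so running this threshold would produce empty sets and no items to send. We may therefore regard $\tau$ as run on every machine.

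*Few optimal items are lost.* For the analysis only, choose a *reference* sampler uniformly and independently. Let $O$ be an optimal subset. Call $o\in O$ *lost* if the coordinator does not receive it and no set of the reference sampler settles it. This requires one of three events.

1. *Some sampler takes $o$.* In each stage, at most $2MK$ buckets are taken, and they are chosen independently of the split. The probability is at most $2RMK/B\le\delta$.

2. *The item $o$ remains live for the reference sampler, but for no sampler on its own machine.* Condition on all stages and on the last split. The runs of the samplers are then fixed, as they do not depend on the offsets. Let $p_c$ be the fraction of samplers in row $c$ for which $o$ remains live, and let $\bar p$ be the average of the $p_c$. The machine of $o$ gets an independent uniform sampler from each row. The probability is therefore
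$$\bar p\prod_{c=1}^C(1-p_c)\le\bar p\,e^{-C\bar p}\le1/C\le\delta.$$

3. *The item $o$ stays free, and at least $s_0$ other items on its machine remain live for a sampler there.* The stages, the offsets and the last split are independent. By Lemma 3, the expected number of such items in the final bucket of $o$ is at most $17CB/(\theta m)$. By Markov's inequality, the probability is at most $\delta$.

Let $O'$ consist of the optimal items that are not lost. Order $O$, and let $O_{<o}$ denote the predecessors of $o$. Adding the lost items to $O'$ in this order and using Eq. (1), we get
$$\mathbb E[OPT-f(O')]\le\frac1\alpha\sum_{o\in O}\Pr[o\text{ is lost}]\,f(o\mid O_{<o})\le\frac{3\delta}\alpha OPT.\tag{3}$$

*The output.* Let $H$ be the coordinator's greedy extension of the reference sampler's final set, and suppose that $f(H)<\lambda k$. The starting set is efficient and $\tau\ge\lambda$, so the extension cannot have reached $k$ items by gains of at least $\tau$. Thus, at some point, every received item had gain less than $\tau$. Also, no set of the reference sampler has value $\lambda k$ or more, so an item settled by such a set has gain less than $\tau$ over it.

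Hence every item of $O'$ has gain less than $\tau$ over some subset of $H$. Adding these items to $H$ one at a time, Eq. (1) gives $f(O')\le f(H)+k\tau/\alpha$. So, whether or not $f(H)<\lambda k$,
$$f(H)\ge\min\{\lambda k,\ OPT-k\tau/\alpha\}-\big(OPT-f(O')\big).$$
By the choice of $\tau$, the minimum is at least $(1-5\delta)\frac{\alpha^2}{1+\alpha^2}OPT$. Eq. (3) now gives the ratio, since $5\delta/2+3\delta/\alpha\le\epsilon$.

If $B>n$, each machine sends $n/m<B/m=O(k\log^2n)$ items. The last step of the proof applies with the starting set $\emptyset$ and $O'=O$. □

Lemma 2 holds for any address length and any budget up to $K/2$. Since keys are short, one can also try all of them. Combining this with descending thresholds [Badanidiyuru and Vondrák, 2014] gives a deterministic parallel algorithm.

**Corollary 1.** *For fixed $\epsilon\in(0,1]$ and monotone submodular $f$, a deterministic algorithm attains the ratio $1-1/e-\epsilon$ in $O(\log^3n)$ rounds, each consisting of $n^{O(\log n)}$ simultaneous evaluations of $f$.*

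*Proof.* Take $\alpha=1$, $d=\lceil\log n\rceil$ and $\Delta=\max_v f(v)$, which we may assume positive. Start with $H=\emptyset$. Run one phase for each $\tau=\Delta(1+\delta)^{-j}$, $j=0,1,\ldots$, ending with the first $\tau\le\delta\Delta/k$.

A phase grows an efficient set $G$ from $\emptyset$, for the function $f(\cdot\mid H)$ and the budget $k'=k-|H|$. In each round, map the addresses onto the set $X$ of unsettled items by residues, so that each item has probability at most $2/|X|$. Try all keys. By Lemma 2, one of them gives an efficient set that settles at least $\theta|X|/2$ items of $X$, and we adopt it. After $O(\log^2n)$ rounds, all items are settled. Add $G$ to $H$, and stop if this gained at least $\lambda k'$.

At the start of a phase, all gains are at most $(1+\delta)\tau$, so $OPT-f(H)\le(1+\delta)k\tau$. A phase that adds $q$ items therefore multiplies this gap by at most $1-(1-5\delta)q/k$. In a stopping phase, the same holds with $q=k'$. If the algorithm stops, the final gap is at most $e^{-(1-5\delta)}OPT\le(1/e+\epsilon)OPT$. Otherwise, all gains end below $\delta\Delta/k$, and the gap is at most $\delta\,OPT$. □

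## 5 Lower Bounds

Throughout this section, we assume
$$k\ge4,\qquad m\ge s^2k^6,\qquad n\ge msk.\tag{4}$$
The machines may use unlimited time and unlimited additional randomness. Only the randomness of the partition is restricted.

Both bounds rest on Lemma 4, which hides an optimal subset from any family of machines whose contents overlap little. The function $g$ in its proof is a weighted form of the matroids of Balcan and Harvey [2018].

**Lemma 4.** *Let $O\subseteq Z\subseteq V$ with $|O|=k$, and let $L\ge\sqrt k$. Let $\mathcal A$ be an indexed family of subsets of $Z$, each with at most one item of $O$. Suppose that every subfamily $J$ with $|J|\le k$ satisfies*
$$\textstyle\sum_{A\in J}|A|-\big|\bigcup J\big|\le L|J|.\tag{5}$$
*Then there is a monotone submodular $f$ such that*

1. *$OPT=f(O)=k$;*
2. *$f(S)\le5L+|S\cap O|$ whenever $|S|\le k$;*
3. *$f(S)=\phi_Z(S):=\min\{|S\cap Z|,\,4L+4\}$ whenever $S\cap Z$ lies in a member of $\mathcal A$.*

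*Proof.* Let the weight $\omega$ be $1$ on $O$, $1/L$ on $Z\setminus O$, and $0$ elsewhere. Define
$$F(S,J)=\omega\Big(S\cup\bigcup J\Big)-\sum_{A\in J}\big(\omega(A)-4\big),\qquad g(S)=\min\Big\{k,\ \min_{|J|\le k/2}F(S,J)\Big\}.$$
As a weighted coverage function minus a modular one, $F$ is jointly submodular in $(S,J)$. It is also nondecreasing in $S$.

For $|J|\le k$, consider the overlap $\sum_{A\in J}\omega(A)-\omega(\bigcup J)$. The items of $O$ contribute at most $|J|$ to it, and by Eq. (5) so do the other items. Hence $F(S,J)\ge F(\emptyset,J)\ge2|J|$. In particular, $g(\emptyset)=0$, and $g(S)\le F(S,J)$ holds for all $|J|\le k$.

The function $g$ is monotone, and we claim that
$$g(S)+g(S')\ge g(S\cup S')+g(S\cap S').$$
If a term on the left equals $k$, this follows from monotonicity. Otherwise, apply the submodularity of $F$ to minimizers $J$ and $J'$, noting that $|J\cup J'|\le k$.

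Now set $f(S)=\min\{|S\cap Z|,\ 4L+g(S)\}$. The gain of $v$ under $g$ is at most $\omega(v)$, so $|S\cap Z|-g(S)$ is nondecreasing. The minimum of two submodular functions whose difference is monotone is submodular [Lovász, 1983]. Thus $f$ is monotone and submodular.

Property 1 follows from $F(O,J)\ge2|J|+(k-|J|)\ge k$. Property 2 follows from $g(S)\le\omega(S)\le|S\cap O|+k/L$. Property 3 is clear if $|S\cap Z|\le4L$. Otherwise, $F(S,\emptyset)=\omega(S)\ge4$. We also have $F(\emptyset,J)=4$ for $|J|=1$ and $F(\emptyset,J)\ge4$ for $2\le|J|\le k$. A member $A\supseteq S\cap Z$ gives $F(S,\{A\})=4$, so $g(S)=4$. □

The first application concerns generic hashing. The passage from nearly to exactly $t$-wise independent distributions is inspired by [Alon *et al.*, 2003].

**Theorem 2.** *Assume Eq. (4).*

*(a) Draw a table of $2^b$ independent uniform maps $V\to[m]$. With probability at least $1-k^{-3}$, every two-round algorithm that partitions by a uniform entry of this table has ratio*
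$$O\Big(\frac1{\sqrt k}+\frac{b}{k\log m}\Big)$$
*on some monotone submodular function.*

*(b) For every $t\ge1$, there is a $t$-wise independent uniform map $h:V\to[m]$ under which every two-round algorithm has ratio $O(1/\sqrt k+t/k)$ on some monotone submodular function.*

*Proof.* (a) Fix $Z\subseteq V$ with $|Z|=msk$, and let $L=\max\{\sqrt k,\ 2b/\log m+4\}$. A *part* is a set $Z\cap h^{-1}(j)$, indexed by a table entry $h$ and a machine $j$.

Fix $q\le k$ such indices, and let $D_v$ count the corresponding parts that contain $v\in Z$. The variables $D_v$ are independent, and $\Pr[D_v\ge i]\le(k/m)^i/i!$. Writing $x_+=\max\{x,0\}$, we get
$$\mathbb E\big[m^{(D_v-1)_+/2}\big]\le1+\sum_{i\ge2}m^{(i-1)/2}\frac{(k/m)^i}{i!}\le1+k^2m^{-3/2}.$$
The product of these expectations over $Z$ is at most $\exp(sk^3/\sqrt m)\le e$. The left side of Eq. (5) equals $\sum_v(D_v-1)_+$, so it exceeds $Lq$ with probability at most $e\,m^{-Lq/2}\le e(2^bm^2)^{-q}$. There are at most $(2^bm)^q$ choices of indices. Hence the parts satisfy Eq. (5), except with probability at most $3/m$.

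Let $O$ be a uniform $k$-subset of $Z$. Say that $h$ *collides* if it puts two items of $O$ on one machine. Averaged over tables, this has probability at most $k^2/(2m)$. So for all but a $k^3/(2m)$ fraction of tables, a uniform entry collides with probability at most $1/k$. Since $3/m+k^3/(2m)\le k^{-3}$, it suffices to treat a table with both properties.

Given $O$, apply Lemma 4 to the parts that contain at most one item of $O$. If $h$ does not collide, every machine sees exactly $\phi_Z$. The set $U$ of items that would be sent under $\phi_Z$ is independent of $O$, so $\mathbb E|U\cap O|\le k\cdot ms/|Z|=1$. A collision yields value at most $k$. The expected output value is therefore at most $5L+2$, and some fixed $O$ does no better.

(b) Take $b=\lceil(6t+2)\log m\rceil$. Let $\mu$ be the distribution of a uniform table entry restricted to $Z$, viewed on $\mathbb Z_m^Z$. Let $\mathcal X$ be the set of characters whose support has size between $1$ and $t$, and write $\hat\mu(\chi)=\mathbb E_\mu[\chi]$.

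We have $|\mathcal X|\le(m|Z|)^t\le m^{3t}$. Over the choice of the table, $\mathbb E|\hat\mu(\chi)|^2=2^{-b}$ for each $\chi\in\mathcal X$. Thus $\sum_{\chi\in\mathcal X}|\hat\mu(\chi)|$ has expectation at most $1/m$. By Markov's inequality, it is at most $1/k$ for some table that also has both properties from (a).

Fix this table, and define
$$\mu'(h)=m^{-|Z|}\Big(1-k\sum_{\chi\in\mathcal X}\hat\mu(\chi)\overline{\chi(h)}\Big).$$
This is real, because $\mathcal X$ is closed under conjugation. It is nonnegative and sums to one, and $\mathbb E_{\mu'}[\chi]=-k\hat\mu(\chi)$ for $\chi\in\mathcal X$. Every character in $\mathcal X$ therefore has mean zero under $(k\mu+\mu')/(k+1)$, so this mixture is $t$-wise independent and uniform.

Place the items outside $Z$ independently. Their placement plays no role in the argument of (a). The expected output value is then at most $5L+3$, where $L=O(\sqrt k+t)$. □

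The second application covers every balanced partition scheme, however structured.

**Theorem 3.** *Assume Eq. (4). Every balanced two-round algorithm with seed length $b\le\frac14\log m-2$ has ratio at most $6/\sqrt k$ on some monotone submodular function.*

*Proof.* Let $W(v)$ be the set of items that share a machine with $v$ under some seed, including $v$ itself. This relation is symmetric, and $|W(v)|\le2^{b+1}n/m$. Include each item in a set $Z_0$ independently with probability $\pi=msk/n$. Draw $o_1,\ldots,o_k$ uniformly and independently from $V$, and let
$$Y_i=(Z_0\cap W(o_i))\cup\{o_i\}.$$
Then $\mathbb E|Y_i|\le3\cdot2^bsk$. Let $\mathcal E$ be the event that $Y_i\cap W(o_j)=\emptyset$ for all $i\ne j$. Since $o_j$ is independent of $Y_i$, the event fails with probability at most
$$k^2\cdot3\cdot2^bsk\cdot\frac{2^{b+1}}m=\frac{6\cdot4^bsk^3}{m}\le\frac12.$$

On $\mathcal E$, the sets $Y_i$ are disjoint. Apply Lemma 4 to them, with $Z=\bigcup_iY_i$, $O=\{o_1,\ldots,o_k\}$ and $L=\sqrt k$. Under any seed, the content $A$ of the machine of $o_i$ satisfies $A\cap Z=(A\cap Z_0)\cup\{o_i\}\subseteq Y_i$. This machine therefore sees exactly $\phi_{Z_0\cup o_i}$.

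Let $U(Y)$ be the set of all items that would be sent under $\phi_Y$. Without conditioning on $\mathcal E$,
$$\Pr[o_i\in U(Z_0\cup o_i)]=\frac1n\sum_{v\in V}\Pr[v\in U(Z_0)\mid v\in Z_0]\le\frac{ms}{\pi n}=\frac1k.$$
Given $\mathcal E$, the coordinator thus receives at most two items of $O$ in expectation. Its expected value is at most $5\sqrt k+2\le6\sqrt k$, while $OPT=k$. Some function in the support does no better. □

## 6 Conclusion

A constant ratio for two-round subset selection has so far been obtained from fully random partitions. We have shown that an explicit partition built from $O(\log^6n)$ bits gives the ratio $1/2-\epsilon$ for all monotone submodular functions, with messages nearly linear in $k$. Under Eq. (4), in the value oracle model, $\Omega(\log m)$ bits are necessary for balanced partitions, and bounded independence or a typical generator needs randomness at least linear in $k$. The results are asymptotic, and the constants of SSDS are too large to recommend it in practice. It remains open to determine the exact power of the logarithm, and whether Corollary 1 holds with polynomially many evaluations.

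## References

[Alon *et al.*, 2003] N. Alon, O. Goldreich, and Y. Mansour. Almost $k$-wise independence versus $k$-wise independence. *Information Processing Letters*, 88(3), 2003.

[Badanidiyuru and Vondrák, 2014] A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. In *SODA*, 2014.

[Balcan and Harvey, 2018] M.-F. Balcan and N. J. A. Harvey. Submodular functions: Learnability, structure, and optimization. *SIAM Journal on Computing*, 47(3), 2018.

[Balkanski *et al.*, 2019] E. Balkanski, A. Rubinstein, and Y. Singer. An optimal approximation for submodular maximization under a matroid constraint in the adaptive complexity model. In *STOC*, 2019.

[Barbosa *et al.*, 2015] R. Barbosa, A. Ene, H. Nguyen, and J. Ward. The power of randomization: Distributed submodular maximization on massive datasets. In *ICML*, 2015.

[Indyk *et al.*, 2014] P. Indyk, S. Mahabadi, M. Mahdian, and V. Mirrokni. Composable core-sets for diversity and coverage maximization. In *PODS*, 2014.

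[Kumar *et al.*, 2015] R. Kumar, B. Moseley, S. Vassilvitskii, and A. Vattani. Fast greedy algorithms in MapReduce and streaming. *ACM Transactions on Parallel Computing*, 2(3), 2015.

[Liu and Vondrák, 2019] P. Liu and J. Vondrák. Submodular optimization in the MapReduce model. In *SOSA*, 2019.

[Lovász, 1983] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer, 1983.

[Mirrokni and Zadimoghaddam, 2015] V. Mirrokni and M. Zadimoghaddam. Randomized composable core-sets for distributed submodular maximization. In *STOC*, 2015.

[Mirzasoleiman *et al.*, 2013] B. Mirzasoleiman, A. Karbasi, R. Sarkar, and A. Krause. Distributed submodular maximization: Identifying representative elements in massive data. In *NIPS*, 2013.

[Nemhauser *et al.*, 1978] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions – I. *Mathematical Programming*, 14(1), 1978.

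[Newman, 1991] I. Newman. Private vs. common random bits in communication complexity. *Information Processing Letters*, 39(2), 1991.

[Nisan, 1992] N. Nisan. Pseudorandom generators for space-bounded computation. *Combinatorica*, 12(4), 1992.

[Nisan and Wigderson, 1994] N. Nisan and A. Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences*, 49(2), 1994.

[Qian *et al.*, 2018] C. Qian, G. Li, C. Feng, and K. Tang. Distributed Pareto optimization for subset selection. In *IJCAI*, 2018.

[Raz *et al.*, 2002] R. Raz, O. Reingold, and S. Vadhan. Extracting all the randomness and reducing the error in Trevisan's extractors. *Journal of Computer and System Sciences*, 65(1), 2002.

[Trevisan, 2001] L. Trevisan. Extractors and pseudorandom generators. *Journal of the ACM*, 48(4), 2001.
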